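# Minimal size of exactly dissipative abstractions obtained using approximate input-output simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for lattice abstractions of a QSR dissipative system allow the abstraction to create a fixed amount of energy at every step. We ask how many states a finite system needs in order to simulate a given discrete time system with input-output precision $\epsilon$ and to be exactly dissipative with the same $Q$, $S$ and $R$. The supply rate is assumed to take some positive value. For systems with bounded signals and a bounded storage function, $O(\epsilon^{-2})$ states suffice in every dimension, and this order is attained. For controllable and observable linear systems on bounded neighborhoods of the origin, with a nonsingular supply matrix, we determine the least number of states up to constant factors. Unless it is one or infinite, it has the order of $\mathcal Q(\epsilon)+\log(1/\epsilon)$, where $\mathcal Q(\epsilon)$ is the quality factor of the system with damping $\epsilon$ added. This order is either $\log(1/\epsilon)$ or $\epsilon^{-\theta}$ for an explicit rational $\theta\in(0,1]$, and every such $\theta$ occurs.

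**Key words.** Dissipativity, passivity, abstraction, simulation, quality factor

## 1 Introduction

Finite models of continuous systems make it possible to verify properties and design controllers by graph algorithms. Dissipativity is an attractive property to retain in such a model, because it bounds the behavior of interconnections. Finiteness works against it. A rounded state may hold more energy than the true state, and a cycle of the model can collect the difference indefinitely.

Agarwal, Sajja, Antsaklis and Gupta [1] studied this issue for approximate input-output simulation, a relation derived from [2]. They showed that lattice abstractions of the type constructed in [3] are *quasi*-dissipative, so that their dissipation inequality contains a constant source of energy. Xu, Ozay and Gupta [4] obtained quasi-passivity for approximately bisimilar controllers. In dimension $n$, a lattice with spacing proportional to $\epsilon$ has order $\epsilon^{-n}$ states. It is natural to ask whether the energy source can be removed, and how many states that takes.

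Several other lines of work are related. Dissipativity is used to compose abstractions in [5], where the storage function measures the mismatch between plant and model. Lower bounds on the size of abstractions in terms of trajectory distortion are proved in [6]. The closest construction comes from mean payoff games. Fijalkow, Gawrychowski and Ohlmann [7] reduce weighted graphs without negative cycles to sets of numbers, and turn those sets into automata by rounding down. They bound the size of a graph that accommodates all graphs with a given number of vertices and given weights. Our Proposition 3.1 adapts their reduction. The resulting automaton is also a finite version of the energy tanks used in robotics [8].

The main contribution of this paper is the exact order of the least number of states for minimal linear systems with a nonsingular supply matrix (Theorem 3.5). To our knowledge this number has not been studied before. It is governed by the ratio of stored to dissipated energy, and it is $O(1/\epsilon)$ in every dimension whenever it is finite for all $\epsilon$. The lower bounds hold for all finite abstractions. The upper bounds use a discrete form of the pointwise Landau–Kolmogorov inequalities (compare [9]) and the splitting by levels familiar from Marcinkiewicz interpolation.

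Section 2 gives the definitions and Section 3 the main results. Section 4 contains examples. Section 5 shows how to make a given abstraction exactly dissipative, and Section 6 concludes. The longer proofs are in the Appendix.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | infinity norm |
| $\lvert\cdot\rvert$ | Euclidean norm, or cardinality of a set |
| $\sigma$ | forward shift, $(\sigma x)_t=x_{t+1}$ |
| $\operatorname{avg}_I$ | average over an interval $I$ of integers |
| $c,K,c_i,K_i$ | positive constants depending only on the system, its constraint sets, supply rate and storage function |
| $a\lesssim b$ | $a\le Kb$ |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |

## 2 Preliminaries

### 2.1 System Description

A transition system $T=(X,U,\longrightarrow,Y,\mathcal H)$ has a state set $X$, sets $U$ and $Y$ of real input and output vectors, a transition relation, and an output map $\mathcal H:X\times U\to Y$. An input $u$ is *enabled* at $x$ if $x$ has a $u$-successor. The *label* of such a transition is $z=(y,u)$, where $y=\mathcal H(x,u)$, and we write $x\xrightarrow{z}x^+$. The system is *finite* if $X$ and $U$ are finite. We always assume that the set of labels is bounded.

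Time is discrete. For a continuous time plant, $T$ is the sampled system, and any loss of dissipativity caused by sampling is regarded as already accounted for.

### 2.2 System Relations

**Definition 2.1.** We write $T_1\preceq^\epsilon T_2$ if there is a relation between their states with the following properties.

1. Every state of $T_1$ is related to some state of $T_2$.
2. If $x_1$ is related to $x_2$ and $u_1$ is enabled at $x_1$, then some $u_2$ is enabled at $x_2$ such that the labels satisfy $\lVert z_1-z_2\rVert\le\epsilon$ and every $u_1$-successor of $x_1$ is related to a $u_2$-successor of $x_2$.

This is the approximate input-output simulation of [1] with precision $(\epsilon,\epsilon)$. As in the proofs of [1], one input $u_2$ matches both the output and the transition.

### 2.3 Dissipativity

The supply rate is
$$\omega(z)=y^TQy+2y^TSu+u^TRu=z^TMz,\qquad M=\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}=M^T.$$
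**Throughout, the largest eigenvalue $\bar\lambda$ of $M$ is positive.** This holds for passivity and for finite gain. A system is *dissipative* if there is $V:X\to[0,\infty)$ with $V(x^+)-V(x)\le\omega(z)$ on every transition.

**Definition 2.2.** $N(\epsilon)$ is the least number of states of a finite dissipative system $\hat T$ with $T\preceq^\epsilon\hat T$. If there is no such system, $N(\epsilon)=\infty$.

Put $\omega_\epsilon(z)=\max_{\lVert h\rVert\le\epsilon}\omega(z+h)$. Moving by $\pm\epsilon$ along a top unit eigenvector of $M$ gives
$$\omega_\epsilon(z)-\omega(z)\ge\bar\lambda\epsilon^2. \tag{1}$$
Moving by $\epsilon$ in the direction of $Mz$ gives $\omega_\epsilon(z)-\omega(z)\ge2\epsilon|Mz|-K\epsilon^2$. Together with the obvious upper bound, these show that, for nonsingular $M$,
$$\omega_\epsilon(z)-\omega(z)\asymp\epsilon|z|+\epsilon^2. \tag{2}$$

## 3 Size of dissipative abstractions

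We first reduce the problem to counting energy levels. We then count the levels for linear systems.

### 3.1 Abstractions of general systems

Call a finite nonempty set $\Lambda\subset\mathbb R$ an *$\epsilon$-ladder* if every finite path of $T$, with labels $z_0,\dots,z_{L-1}$, admits levels $q_0,\dots,q_L\in\Lambda$ such that
$$q_{t+1}-q_t\le\omega_\epsilon(z_t). \tag{3}$$
The levels may depend on the whole path.

**Proposition 3.1.**

(a) If $N(\epsilon)<\infty$, there is $V:X\to\mathbb R$, taking at most $N(\epsilon)$ values, with $V(x^+)-V(x)\le\omega_\epsilon(z)$ on every transition.

(b) If $\Lambda$ is an $\epsilon$-ladder, then $N(2\epsilon)\le|\Lambda|$, and the abstraction can be taken deterministic.

*Proof.* See Appendix.

**Theorem 3.2.** If $T$ is dissipative with a storage function taking values in $[0,V_{\max}]$, then
$$N(\epsilon)\le1+\frac{4V_{\max}}{\bar\lambda\epsilon^2}.$$
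For $\omega=uy$, there is a scalar polynomial system with $V_{\max}=1$ and $N(\epsilon)\ge1/(18\epsilon^2)$ for all $\epsilon\le1/3$.

*Proof.* Round the storage function down to multiples of $\bar\lambda\epsilon^2/4$. By (1), its values then form an $(\epsilon/2)$-ladder, and Proposition 3.1(b) applies.

For the second claim take $x^+=x(1-u^2)$ and $y=-xu$, with $X=[0,1]$, $U=[-1,1]$ and storage function $x$. Start at $x_0=1$ and apply $u=3\epsilon$. For $t\le1/(18\epsilon^2)$ we have $x_t\ge1/2$. Every label within $\epsilon$ of $z_t$ then has positive input and negative output, so $\omega_\epsilon(z_t)<0$. The function in Proposition 3.1(a) strictly decreases at each of these steps. ∎

### 3.2 Abstractions of linear systems

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\ n\ge1. \tag{4}$$

**Assumption 3.3.** System (4) is controllable and observable, and $M$ is nonsingular. The sets $X$ and $U$ are bounded neighborhoods of the origin. The transitions of $T$ are those of (4) with $x_t,x_{t+1}\in X$ and $u_t\in U$.

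Stability is not assumed. A *trajectory* is a solution of (4) on $\mathbb Z$, without the constraints. An *excursion* is a trajectory of finite support. By controllability, any finite piece of a trajectory extends to an excursion by adding $n$ steps at each end. The added steps can be chosen to depend linearly on the end states.

A *quadratic storage* is a form $p(x)=x^TPx$, with $P$ symmetric and possibly indefinite, such that $p(Ax+Bu)-p(x)\le\omega(z)$ for all real $x,u$. Given one, write $p_t=p(x_t)$. Taking the square root of a nonnegative quadratic form gives
$$\omega(z_t)=p_{t+1}-p_t+|r_t|^2, \tag{5}$$
where $r_t\in\mathbb R^{n+m}$ is linear in $(x_t,u_t)$. The *quality factor with damping $\epsilon$* is
$$\mathcal Q(\epsilon)=\sup\frac{\sum_t|p_t|}{\sum_t\left(\omega(z_t)+\epsilon|z_t|^2\right)},$$
where the supremum is over nonzero excursions. By (5), the denominator equals $\sum_t(|r_t|^2+\epsilon|z_t|^2)$.

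The growth of $\mathcal Q$ can be computed from the standard image representation of (4). By controllability, $[\sigma I-A,\ -B]$ has full row rank at every complex value of $\sigma$. Right multiplication by a real unimodular matrix therefore brings it to $[I,\ 0]$. The last $m$ columns of that matrix parametrize all trajectories by a free signal $\ell=(\ell^1,\dots,\ell^m)$. A polynomial matrix recovers $\ell$ from $(x,u)$, and hence, by observability, from $z$.

Put the polynomial matrix taking $\ell$ to $r$ in Smith form, and absorb its right unimodular factor into $\ell$. We obtain real polynomial vectors $F_i$ and real polynomials $\phi_i$, possibly zero, with these properties.

- **(P1)** $x=\sum_iF_i(\sigma)\ell^i$. Each of $z$ and $\ell$ is obtained from the other by a polynomial matrix in $\sigma$.
- **(P2)** Each of $r$ and $(\phi_i(\sigma)\ell^i)_{i\le m}$ is obtained from the other by a polynomial matrix in $\sigma$.

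**Definition 3.4.** Let $\zeta$, with $|\zeta|=1$, be a zero of $\phi_i$ of multiplicity $k$. For $0\le j<k$, the derivative $F_i^{(j)}(\zeta)$ is a *mode of weight* $1-j/k$. If $\phi_i=0$, every point of the unit circle counts as a zero with $k=1$. In addition, every vector of $\mathbb C^n$ is a mode of weight $0$. Set
$$\theta=\max\left\{\frac{\beta+\beta'}2:\ e^TPe'\ne0\text{ for some modes }e,e'\text{ of weights }\beta,\beta'\right\},$$
with $\theta=0$ if $P=0$. Thus $\theta$ is a rational number in $[0,1]$.

**Theorem 3.5.** Under Assumption 3.3, the following hold for all sufficiently small $\epsilon$.

1. If there is no quadratic storage, then $N(\epsilon)=\infty$.
2. If $\omega\ge0$ on all labels of $T$, then $N(\epsilon)=1$.
3. In all other cases, for any fixed quadratic storage,
$$N(\epsilon)\asymp\mathcal Q(\epsilon)+\log\frac1\epsilon\asymp\begin{cases}\log(1/\epsilon),&\theta=0,\\ \epsilon^{-\theta},&\theta>0.\end{cases}$$

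*Proof.* See Appendix.

For passivity and finite gain, the exponent can be read from the frequency response. A *lossless sinusoid* is a nonzero complex pair $(x,u)$ such that $\mu x=Ax+Bu$ for some $|\mu|=1$ and $z^*Mz=0$.

**Corollary 3.6.** In addition to Assumption 3.3, suppose that $Q\le0$, that $B$ has full column rank, and that there is a quadratic storage with $P\ge0$. Then $N(\epsilon)\asymp1/\epsilon$ if there is a lossless sinusoid, and $N(\epsilon)\asymp\log(1/\epsilon)$ otherwise.

*Proof.* See Appendix.

**Remark 3.7.**

1. In case 3, the theorem shows that $\theta$ does not depend on the choice of $P$, $F_i$ or $\phi_i$.
2. Only states are counted. The input alphabet of our abstractions is finite but is not a lattice, and each input symbol determines its output. Without dissipativity, the same device gives an abstraction with one state. Thus $N(\epsilon)$ measures the memory required by the dissipation inequality alone.
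3. The relation is one-sided, so an abstraction may have behaviors that the plant lacks. The lower bounds also hold for any stronger relation. The upper bounds are not claimed for bisimulation.

## 4 Examples

In Examples 1 and 2, $X$ and $U$ are any bounded neighborhoods of the origin.

**Example 1.** Let $y_t=u_t-\kappa u_{t-1}$, with $\kappa\ne0$, state $x_t=u_{t-1}$ and $\omega=uy$. On a sinusoid, $z^*Mz=(1-\kappa\operatorname{Re}\mu)|u|^2$. For $|\kappa|\le1$, the form $x^2/2$ is a quadratic storage. Hence $N(\epsilon)\asymp\log(1/\epsilon)$ for $|\kappa|<1$, and $N(\epsilon)\asymp1/\epsilon$ for $|\kappa|=1$. For $|\kappa|>1$ there is no quadratic storage, and $N(\epsilon)=\infty$ for small $\epsilon$.

**Example 2.** Every rational exponent in $(0,1]$ occurs, even for stable systems with $P\ge0$. Fix integers $0\le j<k$, put $\nabla u_t=u_t-u_{t-1}$, and let
$$y_t=(\nabla^ju_t,\ \nabla^ju_{t-1},\ \nabla^ku_t,\ u_t),\qquad M=\operatorname{diag}(1,-1,1,1,-1).$$
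The realization with state $(u_{t-1},\dots,u_{t-k})$ is minimal. Equation (5) holds with $p_t=(\nabla^ju_{t-1})^2$ and $|r_t|=|\nabla^ku_t|$.

With $\ell_t=u_{t-k}$, we have $\phi=(\sigma-1)^k$ and $p=(f(\sigma)\ell)^2$, where $f=\sigma^{k-1-j}(\sigma-1)^j$. The pairing $F^{(a)}(1)^TPF^{(b)}(1)=f^{(a)}(1)f^{(b)}(1)$ is nonzero for $a=b=j$, and $PF^{(a)}(1)=0$ for $a<j$. Therefore
$$N(\epsilon)\asymp\epsilon^{-(1-j/k)}.$$

**Example 3.** Controllability cannot be omitted. Let $x^+=(x_2,x_1)$ and $y=x$, with $X=[-1,1]^2$, $U=[-1,1]$ and $\omega=y_2^2-y_1^2+u^2$. The form $x_1^2$ is a quadratic storage. Every excursion has $x=0$, so $\mathcal Q=0$.

Apply Proposition 3.1(a) to both transitions between $x$ and $x^+$, with $u=0$. This gives $|V(x^+)-V(x)-(x_2^2-x_1^2)|\lesssim\epsilon$. The differences of the values of $V$ are therefore $K\epsilon$-dense in $[-1,1]$, and $N(\epsilon)\gtrsim\epsilon^{-1/2}$.

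## 5 Dissipativity of the composition of an abstraction with an energy tank

An existing abstraction may already exclude behaviors that matter for verification. It can be made exactly dissipative while keeping that information, up to a change of precision.

**Theorem 5.1.** Suppose $N(\epsilon)<\infty$ and $T\preceq^{\epsilon'}T'$, where $T'$ is finite with $N'$ states. Then there is a finite dissipative system $T''$, with at most $N'N(\epsilon)$ states, such that
$$T\preceq^{2\epsilon}T''\preceq^{2\epsilon+\epsilon'}T'.$$

*Proof.* See Appendix.

For the systems in Corollary 3.6 that have no lossless sinusoid, the extra memory is only $\log_2\log(1/\epsilon)+O(1)$ bits.

## 6 Conclusion

A finite abstraction need not create energy, since the tolerance on inputs and outputs can pay for rounding. For bounded dissipative systems this takes at most order $\epsilon^{-2}$ states. For linear systems satisfying Assumption 3.3, the exact order in the nontrivial case is the quality factor plus a logarithm. Example 3 shows that uncontrollable systems need a different description, which we leave open.

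## Appendix

### Proof of Proposition 3.1

(a) Take a smallest abstraction, with storage function $\hat V$. Let $V(x)$ be the minimum of $\hat V$ over the states related to $x$. Match a transition $x\xrightarrow{z}x^+$ from a minimizing state $q$, by a transition with label $\hat z$ to a state $q^+$ related to $x^+$. Then
$$V(x^+)\le\hat V(q^+)\le\hat V(q)+\omega(\hat z)\le V(x)+\omega_\epsilon(z).$$

(b) By (1), every $z$ admits a point $\hat z$ with
$$\lVert\hat z-z\rVert<2\epsilon,\qquad\omega(\hat z)>\omega_\epsilon(z). \tag{6}$$
The inequalities are strict, and the closure of the label set is compact. Hence a finite set $\hat Z$ supplies such a point for every label, and so does every sufficiently small perturbation of $\hat Z$. Perturb it so that its input components are distinct.

Define the *tank* to have state set $\Lambda$ and label set $\hat Z$. Each input determines its output. A label $\hat z$ is enabled at $q$ if $q+\omega(\hat z)\ge\min\Lambda$. The successor $q^+$ is the largest level not exceeding $q+\omega(\hat z)$. The tank is deterministic, and it is dissipative with storage function $q-\min\Lambda$.

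Relate $x$ to $q$ if every finite path from $x$ admits levels satisfying (3) with $q_0\le q$. Every $x$ is related to $\max\Lambda$.

Suppose $x$ is related to $q$ and $x\xrightarrow{z}x^+$, and choose $\hat z$ by (6). Prefix any path from $x^+$ by this transition, and take levels with $q_0\le q$. Then $q_1\le q+\omega(\hat z)$. Thus $\hat z$ is enabled and $q_1\le q^+$, so $x^+$ is related to $q^+$. ∎

### Two lemmas

Both lemmas suppose Assumption 3.3 and a fixed quadratic storage. The first bounds stored energy by nearby dissipation.

**Lemma A.1.**

(a) If $\theta=0$, there is $\gamma\in(0,1)$ such that every excursion satisfies $|p_t|\lesssim\sum_s\gamma^{|s-t|}|r_s|^2$.

(b) If $\theta>0$, then for every trajectory, every $t$ and every $\lambda\in(0,1]$ there is an interval $I\ni t$ with $|I|\lesssim\lambda^{-\theta}$ and
$$|p_t|^{1/2}\le K_1\lambda^{-\theta/2}\operatorname{avg}_I\left(|r|+\sqrt\lambda\,|z|\right).$$

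*Proof.* The complex spans of the modes of weight at least $\beta$ form a finite nested family of subspaces, each invariant under conjugation. Choose a real basis $(b_a)$ adapted to this family. Let $\beta_a$ be the largest weight whose subspace contains $b_a$, and let $(\xi_a)$ be the dual basis. By Definition 3.4, $p(x)$ is a linear combination of products
$$\xi_a(x)\xi_{a'}(x)\quad\text{with}\quad\beta_a+\beta_{a'}\le2\theta. \tag{7}$$

Fix a coordinate $a$ occurring in (7) and an index $i$. Write $\beta=\beta_a$, $f=\xi_aF_i$, $\phi=\phi_i$ and $\ell=\ell^i$. The functional $\xi_a$ annihilates all modes of weight greater than $\beta$. If $\phi=0$, it follows that $f=0$ or $\beta=1$. If $\phi\ne0$, then $f$ vanishes to order at least $k(1-\beta)$ at each zero of $\phi$ of multiplicity $k$ on the unit circle. Partial fractions then give
$$\frac f\phi=\alpha+\sum_{|\zeta|=1}\ \sum_{1\le\nu\le k_\zeta\beta}c_{\zeta,\nu}(\sigma-\zeta)^{-\nu}, \tag{8}$$
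where $k_\zeta$ is the multiplicity of $\zeta$. Here $\alpha\phi$ is a polynomial and $\alpha$ has no pole on the circle. Its Laurent coefficients on the circle satisfy $|\alpha_s|\lesssim\gamma^{|s|}$ for some $\gamma\in(0,1)$.

If $\theta=0$, then $\beta=0$. On an excursion, $f(\sigma)\ell$ is then zero or equal to $\alpha(\sigma)\phi(\sigma)\ell$. Property (P2), (7) and the Cauchy–Schwarz inequality give (a).

For (b), let $\mathcal M$ be the largest average of $|r|+\sqrt\lambda|z|$ over intervals containing $t$ of length at most $K\lambda^{-\theta}$. The constant $K$ is taken large enough for the windows used below. By (P1) and (P2), for $1\le L\lesssim\lambda^{-\theta}$,
$$\sum_{|s-t|\le L}\left(|(\phi(\sigma)\ell)_s|+\sqrt\lambda\,|\ell_s|\right)\lesssim L\mathcal M. \tag{9}$$
By (7), it suffices to prove
$$|(f(\sigma)\ell)_t|\lesssim\lambda^{-\beta/2}\mathcal M. \tag{10}$$
If $\phi=0$, this follows from (9) with bounded $L$. Otherwise we treat each term of (8), multiplied by $\phi$.

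*The term $\alpha$.* Choose $1\le L\lesssim\log(2/\lambda)\lesssim\lambda^{-\theta}$ with $L\gamma^L\le\sqrt\lambda$. Let $\alpha_L$ be the Laurent series truncated to $|s|\le L$. By (9),
$$|(\alpha_L\phi\ell)_t|\lesssim\sum_s\gamma^{|s|}(1+|s|)\mathcal M\lesssim\mathcal M.$$
The remainder $(\alpha-\alpha_L)\phi$ is a Laurent polynomial with exponents $O(L)$ and coefficients $O(\gamma^L)$. Its contribution is $\lesssim L\gamma^L\lambda^{-1/2}\mathcal M\le\mathcal M$.

*A pole on the circle.* Fix $\zeta$, $k=k_\zeta$ and $1\le\nu\le k\beta$. Put $L=\lceil\lambda^{-1/(2k)}\rceil$. Since $1/k\le\beta\le2\theta$, we have $L\lesssim\lambda^{-\theta}$. Define
$$\pi=\frac1L\sum_{s=0}^{L-1}(\sigma/\zeta)^s,\qquad h=\frac{1-\pi^k}{\sigma-\zeta}.$$
The polynomial $h$ has degree $O(L)$. Its coefficients have modulus at most one, since up to phases they are tail sums of a probability distribution. We have the identity
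$$\frac{\phi}{(\sigma-\zeta)^\nu}=h^\nu\phi+\frac{\phi}{(\sigma-\zeta)^k}\,[(\sigma-\zeta)\pi]^{k-\nu}\,\pi^\nu\sum_{s=0}^{\nu-1}(1-\pi^k)^s.$$

The coefficients of $h^\nu$ are $O(L^{\nu-1})$. The coefficients of $(\sigma-\zeta)\pi$ have absolute sum $2/L$. Those of $\pi$ have absolute sum $1$ and modulus at most $1/L$. So the second term has degree $O(L)$ and coefficients $O(L^{\nu-k-1})$. By (9), the two terms together contribute at most a constant times
$$(L^\nu+L^{\nu-k}\lambda^{-1/2})\mathcal M\lesssim\lambda^{-\nu/(2k)}\mathcal M\le\lambda^{-\beta/2}\mathcal M.$$
This proves (10). ∎

The second lemma gives an excursion that stores much energy and dissipates little.

**Lemma A.2.** Let $\theta>0$ and $0<\epsilon\le1$. There are an integer $L\ge1$ and an excursion, supported on an interval of length $\lesssim L$, such that $|x_t|+|z_t|\lesssim1$ and $|r_t|^2\lesssim\epsilon$ for all $t$, and
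$$|p_t|\gtrsim\epsilon^{1-\theta},\qquad|Px_t|\gtrsim L\sqrt\epsilon \tag{11}$$
for at least $cL$ values of $t$.

*Proof.* Choose modes $e,e'$ of weights $\beta\ge\beta'$ with $\beta+\beta'=2\theta$ and $e^TPe'\ne0$. Put $L=\lceil\epsilon^{-\beta/2}\rceil$. Let $n_0\ge1$ bound the degrees of the $F_i$. Fix a smooth compactly supported function $\chi$ equal to one on $[0,1+n_0]$.

Suppose one of the two modes is $F_i^{(j)}(\zeta)$, of positive weight $1-j/k$. Put $h=\epsilon^{1/(2k)}$. Since $1/k\le1-j/k\le\beta$, we have $1/L\le h$. For each of the points $\mu=\zeta\exp(\mathrm i\,sh/n_0)$, $0\le s\le n_0$, consider the complex excursion with
$$\ell^i_t=\chi(t/L)\mu^t$$
and all other components of $\ell$ zero.

Its signals are bounded, and $x_t=\mu^tF_i(\mu)$ for $0\le t<L$. The $k$th difference of $\zeta^{-t}\ell^i_t$ is $O((h+1/L)^k)=O(\sqrt\epsilon)$, so $|r_t|\lesssim\sqrt\epsilon$ by (P2). The points $(\mu-\zeta)/h$ are bounded and uniformly separated. Lagrange interpolation therefore expresses $h^jF_i^{(j)}(\zeta)$ as a combination of the vectors $F_i(\mu)$ with bounded coefficients.

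If $\beta'=0$, use for $e'$ the signals $\ell^i_t=\sqrt\epsilon\,\chi(t/L)\mu^t$, for all $i$ and all $(n_0+1)$th roots of unity $\mu$. They satisfy the same bounds, and the vectors $F_i(\mu)$ span $\mathbb C^n$ by controllability.

Taking real and imaginary parts gives real excursions $x^1,\dots,x^d$, with $d$ fixed, that satisfy the support and upper bounds of the lemma. For every $0\le t<L$, both $\epsilon^{(1-\beta)/2}e$ and $\epsilon^{(1-\beta')/2}e'$ are complex combinations of $x^1_t,\dots,x^d_t$ with bounded coefficients. Hence the quadratic forms
$$w\mapsto p\Big(\sum_aw_ax^a_t\Big),\qquad w\mapsto\Big|P\sum_aw_ax^a_t\Big|^2$$
on $\mathbb R^d$ have norms $\gtrsim\epsilon^{1-\theta}$ and $\gtrsim\epsilon^{1-\beta}\asymp L^2\epsilon$, respectively.

A product of two nonzero quadratic forms cannot vanish on all of $\{0,\dots,4\}^d$. By compactness, at some point of this grid both forms have modulus at least a fixed multiple of their norms. One grid point serves at least $5^{-d}L$ values of $t$, and it gives the required excursion. ∎

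### Proof of Theorem 3.5

**Cases 1 and 2.** We use the Kalman–Yakubovich–Popov lemma [10] in the following form. For controllable $(A,B)$, a quadratic storage exists if and only if $z^*Mz\ge0$ whenever $\mu x=Ax+Bu$ and $|\mu|=1$. A preliminary state feedback removes any eigenvalues of $A$ on the circle and changes neither condition.

In case 1, the real or the imaginary part of some sinusoid therefore has total supply unbounded below over long intervals. Connecting its ends to rest has bounded cost, so some excursion has negative total supply. Scale it into the constraints. For small $\epsilon$, the sum of $\omega_\epsilon$ along this closed path is still negative. By Proposition 3.1(a), $N(\epsilon)=\infty$.

In case 2, $\{0\}$ is a ladder at every precision. From now on we are in case 3, with $\epsilon\le1$.

**The quality factor.** If $\theta=0$, summing Lemma A.1(a) gives $\mathcal Q(\epsilon)\lesssim1$. If $\theta>0$, Lemma A.2 gives $\mathcal Q(\epsilon)\gtrsim\epsilon^{-\theta}$. The reverse bound follows from Lemma A.1(b) with $\lambda=\epsilon$, since the Hardy–Littlewood maximal operator is bounded on square summable sequences. It remains to estimate $N(\epsilon)$.

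**Upper bound: reduction to a correction of the energy.** Extend a given finite path of $T$ to an excursion. There is $K_0\ge1$, independent of the path, that bounds $|z_t|$, $|p_t|$ and $1+|r_t|^2$. Let
$$\mathcal V=\{2^i\epsilon^3:i=0,1,2,\dots\}\cap(0,K_0].$$
We shall define spacings $0<g(v)\le v$ for $v\in\mathcal V$, independently of the path. We shall then find $E_t\in\mathbb R$ and $v_t\in\mathcal V$ such that
$$|E_t|\le Kv_t,\qquad E_{t+1}-E_t\le\omega_\epsilon(z_t)-c\,g(v_t). \tag{12}$$
Round $E_t$ down to a multiple $q_t$ of $c\,g(v_t)$. Then (3) holds. The set of all possible values of $q_t$ is thus an $\epsilon$-ladder, and Proposition 3.1(b) gives
$$N(2\epsilon)\lesssim\sum_{v\in\mathcal V}\frac v{g(v)}. \tag{13}$$

**Upper bound for $\theta=0$.** Take $g(v)=v$, and put
$$\bar d_t=\frac{1-\gamma}{1+\gamma}\sum_s\gamma^{|s-t|}|r_s|^2,\qquad E_t=p_t+\sum_{s<t}\left(|r_s|^2-\bar d_s\right).$$
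In the last sum, the total coefficient of $|r_s|^2$ is, up to sign, a tail of the geometric probability distribution defining $\bar d$. It is $O(\gamma^{|s-t|})$. With Lemma A.1(a), this gives $|E_t|\lesssim\bar d_t$.

By (5), $E_{t+1}-E_t=\omega(z_t)-\bar d_t$. Let $v_t$ be the largest element of $\mathcal V$ not exceeding $\bar d_t+\epsilon^3$. Then (1) gives (12), and (13) gives $N(2\epsilon)\lesssim\log(1/\epsilon)$ for small $\epsilon$.

**Upper bound for $\theta>0$.** Take $g(v)=v\lambda(v)^\theta$, where
$$\lambda(v)=\max\left\{(\epsilon^3/v)^{1/(2+\theta)},\ (\kappa v)^{1/(1-\theta)}\right\}.$$
The second entry is omitted if $\theta=1$. The constant $\kappa>0$ satisfies $\kappa K_0\le1$ and $\kappa^{-1/2}>2K_0K_1$. Then $\lambda(v)\le1$ and $g(2v)\ge2^{2/3}g(v)$.

The sum in (13) is $\sum_v\lambda(v)^{-\theta}$. For $\theta<1$, use the first entry when $v\le\epsilon^{1-\theta}$ and the second otherwise. This gives two geometric sums, each $O(\epsilon^{-\theta})$. For $\theta=1$ the sum is $\sum_vv^{1/3}/\epsilon\lesssim1/\epsilon$. It remains to establish (12).

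*Step 1: large energy forces nearby slack.* By (2) and (5), the slack satisfies
$$d_t:=\omega_\epsilon(z_t)-(p_{t+1}-p_t)\gtrsim|r_t|^2+\epsilon|z_t|+\epsilon^2.$$
We claim that if $|p_t|\ge v\in\mathcal V$, then some interval $I\ni t$ satisfies
$$|I|\lesssim v/g(v),\qquad\operatorname{avg}_I(d^{3/4})\ge2(c_1g(v))^{3/4}. \tag{14}$$
Write $\lambda=\lambda(v)$ and $g=g(v)$. Lemma A.1(b) gives an interval of the required length with
$$\sqrt g\le K_1\left(\operatorname{avg}_I|r|+\sqrt\lambda\operatorname{avg}_I|z|\right).$$
If $\operatorname{avg}_I|r|\ge\sqrt g/(2K_1)$, then Jensen's inequality gives (14).

Otherwise $\operatorname{avg}_I|z|\ge\sqrt{g/\lambda}/(2K_1)$. If $\lambda$ were the second entry in its definition, then $g/\lambda=1/\kappa$, contradicting $|z|\le K_0$. So $\lambda$ is the first entry. This means $g\lambda^2=\epsilon^3$, and hence $\sqrt{g/\lambda}=(g/\epsilon)^{3/4}$. Since $|z|\lesssim|z|^{3/4}\lesssim(d/\epsilon)^{3/4}$, we again obtain (14).

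*Step 2: divide the slack among the scales.* Put
$$b^v_t=\begin{cases}c_2\,g(v)^{1/4}d_t^{3/4},&d_t\ge c_1g(v),\\0,&\text{otherwise}.\end{cases}$$
Since $g$ grows geometrically on $\mathcal V$, a small $c_2$ ensures $\sum_vb^v_t\le d_t/4$. On every interval satisfying (14), $\operatorname{avg}_Ib^v\ge c_3g(v)$, where $c_3=c_2c_1^{3/4}$.

*Step 3: spread the slack in time.* For each $v$, cover the finite set $\{t:|p_t|\ge v\}$ by a minimal family $\mathcal I_v$ of intervals satisfying (14). By minimality, no time lies in three members of $\mathcal I_v$.

For $I\in\mathcal I_v$, choose numbers $0\le\tilde b_s\le b^v_s$, $s\in I$, with sum $c_3g(v)|I|$. Set
$$Z^{v,I}_t=\sum_{s\in I,\ s<t}\left(\tilde b_s-c_3g(v)\right).$$
This sequence vanishes outside $I$. It satisfies $|Z^{v,I}_t|\le c_3g(v)|I|\lesssim v$ and
$$Z^{v,I}_{t+1}-Z^{v,I}_t\le\left(b^v_t-c_3g(v)\right)\mathbf 1_I(t).$$

Let $E_t=p_t+\sum_{v,I}Z^{v,I}_t$. Let $v_t$ be the largest $v$ for which a member of $\mathcal I_v$ contains $t$, and let $v_t=\epsilon^3$ if there is none. Then $|p_t|\le2v_t$, and summing over the scales $v\le v_t$ gives $|E_t|\lesssim v_t$.

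If $t$ is covered at some scale, then
$$E_{t+1}-E_t\le\omega_\epsilon(z_t)-d_t+2\sum_vb^v_t-c_3g(v_t)\le\omega_\epsilon(z_t)-c_3g(v_t).$$
If it is not, then $E_{t+1}-E_t=\omega_\epsilon(z_t)-d_t$, and $d_t\gtrsim\epsilon^2\ge g(v_t)$. This proves (12).

**Lower bound for $\theta=0$.** For both lower bounds, take $V$ from Proposition 3.1(a), normalized by $V(0)=0$.

Embed a transition with negative supply in an excursion, and scale it to lie in balls about the origin inside $X$ and $U$. Multiply it by $a\in[K\epsilon,1]$, with $K$ large. By (2), every step has $\omega_\epsilon\lesssim a^2$, and the distinguished step has $\omega_\epsilon\le-ca^2$.

The path has fixed length and begins and ends at $0$, so $|V|\lesssim a^2$ along it. At the distinguished step, $V$ falls by at least $ca^2$. Thus $V$ takes a value of modulus $\asymp a^2$. Letting $a$ run through a geometric progression with a small fixed ratio gives $N(\epsilon)\gtrsim\log(1/\epsilon)$.

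**Lower bound for $\theta>0$.** We find many separated intervals, each containing many values of $V$. Put $G=V-p$. By (2) and (5), every transition of $T$ satisfies
$$G(x^+)-G(x)\le|r|^2+K\epsilon. \tag{15}$$

Take the excursion of Lemma A.2, scaled by a fixed constant so that twice its states and inputs lie in balls about the origin inside $X$ and $U$. For an integer $J\ge1$, to be chosen last, let
$$\mathcal A=\{1-i/(2J):0\le i<J\}.$$
For $a\in\mathcal A$, the sequence $G(ax_t)$ vanishes outside an interval of length $\lesssim L$. Its increments are at most $K\epsilon$ and sum to zero. Its total variation is therefore $\lesssim L\epsilon$, so
$$|G(ax_t)|\lesssim L\epsilon,\qquad\sum_t|G(ax_{t+n})-G(ax_{t-n})|\lesssim L\epsilon. \tag{16}$$
Average over $a\in\mathcal A$ and over the times satisfying (11). By Markov's inequality, there is one such time $t$ at which at least $J/2$ values of $a$ satisfy
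$$|G(ax_{t+n})-G(ax_{t-n})|\lesssim\epsilon. \tag{17}$$
The constants do not depend on $J$.

Fix one of these values of $a$, and let $|h|\le\sqrt\epsilon$. By controllability, a perturbation of size $O(\sqrt\epsilon)$ gives a path from $ax_{t-n}$ through $ax_t+h$ to $ax_{t+n}$. For small $\epsilon$ it respects the constraints, and $|r|^2\lesssim\epsilon$ along it. Applying (15) to its two halves gives
$$G(ax_{t+n})-K\epsilon\le G(ax_t+h)\le G(ax_{t-n})+K\epsilon.$$
By (17), $G$ varies by at most $K_2\epsilon$ on the closed ball of radius $\sqrt\epsilon$ about $ax_t$.

On this ball, the range of $p$ is an interval containing $a^2p_t$. By (11), its length is at least $4a|Px_t|\sqrt\epsilon\gtrsim L\epsilon$. We can therefore choose $\gtrsim L$ points of the ball whose values of $p$ are at least $2K_2\epsilon$ apart and within $L\epsilon$ of $a^2p_t$. The values of $V=p+G$ at these points are distinct. By (16), they lie within $K_3L\epsilon$ of $a^2p_t$.

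For different $a\in\mathcal A$, the centers $a^2p_t$ are at least $|p_t|/(2J)\gtrsim\epsilon^{1-\theta}/J$ apart. Take $J=\lceil c_4\epsilon^{-\theta}/L\rceil$, with $c_4$ small. Then either $J=1$, or the centers are more than $2K_3L\epsilon$ apart. In both cases the values found for different $a$ are distinct, and
$$N(\epsilon)\gtrsim JL\gtrsim\epsilon^{-\theta}.\qquad∎$$

### Proof of Corollary 3.6

We first show that every quadratic storage with $P\ge0$ has $P>0$. Suppose $Px=0$. At $(x,0)$, the nonnegative form $\omega(z)+p(x)-p(Ax+Bu)$ equals $(Cx)^TQCx-p(Ax)\le0$. Hence $QCx=0$ and $PAx=0$. The gradient of the form in $u$ also vanishes there, which gives $S^TCx=0$. Since $M$ is nonsingular, $Cx=0$.

Thus $\ker P$ is $A$-invariant and contained in $\ker C$, so it is trivial by observability. In particular $P=0$ is not a quadratic storage. By homogeneity, some label has negative supply, and we are in case 3 of Theorem 3.5.

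By (P1), sinusoidal trajectories correspond to signals $\ell_t=\mu^tw$. On them, (5) gives $z^*Mz=|r|^2$. By (P2), a lossless sinusoid therefore exists exactly when some $\phi_i$ vanishes at a point $\zeta$ of the unit circle.

If there is no such point, then $\theta=0$. Otherwise $e=F_i(\zeta)$ is nonzero, since a sinusoid with $x=0$ has $Bu=0$, hence $u=0$ and $\ell=0$. Both $e$ and $\bar e$ are modes of weight one, and $\bar e^TPe>0$. So $\theta=1$. ∎

### Proof of Theorem 5.1

The values of the function in Proposition 3.1(a) form an $\epsilon$-ladder $\Lambda$ with $|\Lambda|\le N(\epsilon)$. For each input $u'$ of $T'$, take a set $\hat Z_{u'}$ as in the proof of Proposition 3.1(b). Perturb these sets so that all their input components are distinct.

The states of $T''$ are the pairs $(x',q)$, with $x'$ a state of $T'$ and $q\in\Lambda$. A label $\hat z\in\hat Z_{u'}$ is enabled at $(x',q)$ if

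1. $u'$ is enabled at $x'$,
2. the label of $(x',u')$ is within $2\epsilon+\epsilon'$ of $\hat z$, and
3. $q+\omega(\hat z)\ge\min\Lambda$.

The first coordinate then moves to any $u'$-successor of $x'$, and the second moves as in the tank. The function $q-\min\Lambda$ is a storage function. Projection onto the first coordinate shows that $T''\preceq^{2\epsilon+\epsilon'}T'$.

Relate $x$ to $(x',q)$ when $x$ is related both to $x'$ and to the tank state $q$. Given an input enabled at $x$, choose $u'$ from $T\preceq^{\epsilon'}T'$, and then $\hat z\in\hat Z_{u'}$ from (6). All three conditions hold, and every successor of $x$ is related to a successor of $(x',q)$. Hence $T\preceq^{2\epsilon}T''$. ∎
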